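\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{col}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\pn}{\mathbb{P}_n}
\newcommand{\gn}{\mathbb{G}_n}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cen}[1]{[\![#1]\!]}
\newcommand{\Cen}[1]{\Big[\!\!\Big[#1\Big]\!\!\Big]}

\title{\bf An Elementary Proof of the Oracle Inequality for Double Penalized Negative Binomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the $\ell_2$ oracle inequality of Li, Wei and Lei for negative binomial regression with $\ell_1$-penalties on both the mean and the dispersion. The random part of the likelihood splits into two single-index processes, which are compared directly with linear ones. The only probabilistic tools are the inequalities of Jensen, Markov and Cauchy--Schwarz. The proof needs fewer assumptions, saves one power of the sparsity, and recovers the original bound with its tuning parameter and explicit constants. The original statement allows arbitrary penalty weights, but its proof requires equal ones. We cover equal weights and an explicit range of unequal weights, and show that the statement is false without such a restriction.
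\end{abstract}

\section{Introduction}

Counts whose variance exceeds their mean are usually modelled by negative binomial regression (NBR); see \citet{hilbe}. When there are many covariates, the coefficients can be estimated with the $\ell_1$-penalty of \citet{tib}. If the dispersion is known, the loss is convex, and error bounds are given by \citet{xie} and \citet{zj}. In heterogeneous NBR the dispersion has its own linear predictor. The loss is then non-convex, and it depends nonlinearly on an unbounded response.

\citet{lwl}, henceforth LWL, penalize both predictors. Their main result, Theorem 3.1, bounds the $\ell_2$ error under a restricted eigenvalue (RE) condition. Their argument adapts the stochastic Lipschitz method of \citet{chi}. It uses estimates for the digamma function, a Talagrand-type concentration inequality, a multivariate contraction theorem, a concentration bound for the largest response, and a calculation of the expected Hessian. We know of no other proof. The closest general theory, that of \citet{vdg}, bounds the excess risk and the $\ell_1$ error for losses with several linear predictors, by means of generic chaining, deviation inequalities and peeling.

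In this paper we prove the inequality without these tools, in three steps.
\begin{itemize}
\item[I.] The ratio of consecutive negative binomial probabilities splits the centered loss into two single-index processes. One comparison lemma controls their gradients, with no truncation of the counts.
\item[II.] The parameter is a smooth function of the first two moments. This gives quadratic growth of the risk without a Hessian.
\item[III.] The RE condition implies an inequality valid for all vectors, inside or outside the RE cone. The two blocks of coefficients can then be treated together.
\end{itemize}

Every step is proved in full, but several devices are borrowed. Step I uses the two-point argument behind the contraction principle of \citet{lt}, in the form with an additive offset given by \citet{mz}. It passes from expected positive parts to tails as in \citet[Lemma 1]{pan}. Step II uses a classical Hellinger bound on differences of moments \citep[see][]{ih}; \citet{huang} also separates the negative binomial mean and dispersion in Hellinger distance through two moments. In Step III, working with the largest coordinates of the error follows \citet{zhou} and \citet{rz}, and enlarging coordinates until the cone is reached is taken from LWL. The overall plan is that of \citet{chi} and LWL.

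Section 2 fixes the model and the estimator. Section 3 states the results and relates them to the theorem of LWL. Section 4 shows that the penalty weights must be restricted, and Section 5 concludes. The proofs are in the Appendix.

\section{Double $\ell_1$-penalized NBR}

\subsection{The heterogeneous count model}

For $s=(s_1,s_2)\in\R^2$ put $\mu=e^{s_1}$, $k=e^{s_2}$ and
\begin{equation*}
f(y\,|\,s)=\frac{\Gamma(k+y)}{\Gamma(k)\,y!}\Big(\frac{\mu}{k+\mu}\Big)^y\Big(\frac{k}{k+\mu}\Big)^k,\qquad y=0,1,2,\ldots.
\end{equation*}
This law has mean $\mu$, variance $\mu+\mu^2/k$ and moment generating function $\{1-(\mu/k)(e^t-1)\}^{-k}$.

The design $\X\in\R^{n\times p}$ is fixed and nonzero, with rows $X_i^\top$. For $\theta=(\theta^{(1)},\theta^{(2)})\in\R^{2p}$ write $Z_i\theta=(X_i^\top\theta^{(1)},X_i^\top\theta^{(2)})$. The responses $Y_1,\ldots,Y_n$ are independent, and $Y_i$ has law $f(\cdot\,|\,Z_i\theta^*)$, whose parameters we call $\mu_i$ and $k_i$. The loss is $\gamma(s,y)=-\log\{y!\,f(y\,|\,s)\}$. With $\cen{V}=V-\E V$, let
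\begin{equation*}
\pn\gamma(\theta)=\frac1n\sum_{i=1}^n\gamma(Z_i\theta,Y_i),\qquad
\sqrt n\,\gn\gamma(\theta)=\sum_{i=1}^n\cen{\gamma(Z_i\theta,Y_i)}.
\end{equation*}
We write $u_+=u\vee0$ and $u_-=(-u)\vee0$.

\subsection{The estimator and the assumptions}

Let $\Theta\subseteq\R^{2p}$ contain $\theta^*$. The estimator is any
\begin{equation}\label{lasso}
\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\big\{\pn\gamma(\theta)+\lambda_1\|\theta^{(1)}\|_1+\lambda_2\|\theta^{(2)}\|_1\big\};
\end{equation}
as in LWL, a minimizer is assumed to exist. Put $\lambda=\lambda_1\vee\lambda_2$, $\omega_j=\lambda_j/\lambda$ and $\omega_0=\omega_1\wedge\omega_2$. We keep two of the assumptions of LWL.
\begin{itemize}
\item[(C1)] $|X_{il}|\le M_x$ for all $i,l$, and $\Theta$ has $\ell_1$-diameter $D_\Theta<\infty$.
\item[(C2)] For all $i$ and all $\theta\in\Theta$, the point $Z_i\theta$ lies in the compact set
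\[\mathcal S=\{s\in\R^2: s_j\ge m,\ |s_j|\le M,\ j=1,2\}.\]
\end{itemize}
We do not need convexity of $\Theta$, the further restrictions on $Z_i\theta$ and $\mu_i$ in their Theorem A.1, or their strong midpoint log-convexity condition. (The last of these holds for no negative binomial law, since $-\log f(y\,|\,s)$ grows only linearly in $y$.)

\section{Main results}

\subsection{Stochastic Lipschitz conditions}

Let $b_i>0$ solve $\E e^{Y_i/b_i}=2$, that is,
\begin{equation}\label{b}
1/b_i=\log\big\{1+(k_i/\mu_i)(1-2^{-1/k_i})\big\}.
\end{equation}
Fix $q\in(0,1)$ and define the nonrandom quantities $L=\log(12p^2/q)$,
\begin{equation}\label{M0}
R=\max_{l}\Big(L\sum_{i=1}^nb_i^2X_{il}^2\Big)^{1/2}\ \vee\ L\max_{i,l}b_i|X_{il}|,\qquad
M_0=(4+M_xD_\Theta)R.
\end{equation}

\begin{prop}\label{lip}
Under (C1), with probability at least $1-q$,
\begin{equation}\label{event}
\big|\sqrt n\,\gn\big(\gamma(\theta)-\gamma(\theta^*)\big)\big|\le M_0\|\theta-\theta^*\|_1\qquad\text{for all }\theta\in\Theta.
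\end{equation}
\end{prop}

\subsection{$\ell_2$-estimation error oracle inequalities under RE conditions}

Let $C_\gamma$ be any positive number such that
\begin{equation}\label{margin}
\E\gamma(Z_i\theta,Y_i)-\E\gamma(Z_i\theta^*,Y_i)\ge C_\gamma\|Z_i(\theta-\theta^*)\|_2^2\qquad\text{for all $i$ and all }\theta\in\Theta.
\end{equation}
Lemma \ref{kl} shows that under (C2) such a number exists and can be chosen to depend only on $\mathcal S$. Our results hold for every admissible $C_\gamma$, so no strength is lost relative to Theorem A.1 of LWL, which asserts \eqref{margin}.

Let $v_J$ be the vector obtained from $v$ by setting the coordinates outside $J$ to zero. The restricted eigenvalue of \citet{brt} and the largest sparse singular value are
\begin{align*}
\kappa(s,K)&=\min\Big\{\frac{\|\X v\|_2}{\sqrt n\|v_J\|_2}:\ 1\le|J|\le s,\ v\ne0,\ \|v_{J^c}\|_1\le K\|v_J\|_1\Big\},\\
\sigma_{\X,s}&=\max\big\{\|\X v\|_2:\ \|v\|_2=1,\ v\text{ has at most $s$ nonzero coordinates}\big\}.
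\end{align*}
Our last assumption is the following.
\begin{itemize}
\item[(C3)] Each of $\theta^{*(1)}$ and $\theta^{*(2)}$ has at most $p_1$ nonzero coordinates, where $1\le p_1\le p$. Moreover $K>1$ and $0<\kappa\le\kappa(p_1,K)$.
\end{itemize}
Put $\rho=\sigma_{\X,p_1}/(\sqrt n\kappa)$.

\begin{lemma}\label{cone}
Assume (C3). For $v\in\R^p$, let $J$ index $p_1$ coordinates of largest modulus, and set
\begin{equation*}
x(v)=\frac{\|\X v\|_2}{\sqrt n\,\kappa},\qquad d(v)=\frac{\|v_{J^c}\|_1-K\|v_J\|_1}{K\sqrt{p_1}}.
\end{equation*}
Then $d(v)_-\le x(v)$ and $\|v\|_2\le\sqrt{K+1}\,\{x(v)+\rho\,d(v)_+\}$.
\end{lemma}

\begin{theorem}\label{main}
Assume (C1)--(C3). With probability at least $1-q$, simultaneously for all $\lambda_1,\lambda_2\ge\frac{(K+1)M_0}{n(K-1)}$ and all minimizers in \eqref{lasso},
\begin{equation}\label{ours}
\|\widehat\theta-\theta^*\|_2^2\le\frac{2p_1K^2\lambda^2}{(K+1)\kappa^4C_\gamma^2}\Big[8+\frac{\rho^2}{\omega_0^2}\Big].
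\end{equation}
\end{theorem}

The theorem of LWL is a special case. Their tuning parameter involves a random constant $M_q$, which is written out in \eqref{Mq}.

\begin{col}[The oracle inequality of LWL]\label{cor}
Assume (C1)--(C3) with $p_1\le p/2$ and $\kappa=\kappa(2p_1,K)$, and let $\lambda=\frac{(K+1)M_q}{n(K-1)}$. Then $M_0\le M_q$ for every sample. With probability at least $1-q$, the bound
\begin{equation}\label{theirs}
\|\widehat\theta-\theta^*\|_2^2\le\frac{8p_1M_q^2K^2}{\kappa^4n^2C_\gamma^2(K-1)^2}\left[2+K^2+\frac{2(1+2p_1K^2)(n\kappa^2+2\sigma_{\X,p_1}^2)}{n\kappa^2}\right]
\end{equation}
holds for $\omega_1=\omega_2=1$, and more generally whenever $\omega_0\ge(M_0/M_q)\vee(16p_1K)^{-1/2}$.
\end{col}

\begin{rem}
Corollary \ref{cor} differs from the printed statement of LWL in three respects.
\begin{itemize}
\item[(i)] They state no restriction on the weights. Their proof, however, needs $1-(1+1/a)\omega_j\le-1/a$ with $a=(K-1)/2$, which forces $\omega_1=\omega_2=1$. Section 4 shows that \eqref{theirs} can fail for small positive weights.
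\item[(ii)] Their Corollary 3.1 denotes the quantity \eqref{Mq} by $\sqrt nM_q$, whereas the proof of their theorem uses it as $M_q$. We follow the proof. The other reading would claim a squared error of order $n^{-2}$, up to logarithms, in a regular model of fixed dimension.
\item[(iii)] They print a constant $M_q'$ on the right of \eqref{theirs}. We check in the Appendix that $M_q\le M_q'$, so that version follows as well.
\end{itemize}
\end{rem}

\begin{rem}
Fix $K$ and $\mathcal S$, let $M_x$, $D_\Theta$, $1/\kappa$ and $\rho$ be bounded, and let $\log(p/q)\le n$. With the smallest admissible $\lambda_1=\lambda_2$, the bound \eqref{ours} is $O(p_1L/n)$. The bound \eqref{theirs} is quadratic in $p_1$, and it also grows with $\max_iY_i$ through $M_q$.
\end{rem}

\section{An example with unequal weights}

This section is not used in the proofs. Let $p=8$, $p_1=1$, $K=2$, and let $n$ be a multiple of $7$. The first column of $\X$ consists of ones. The other seven columns are formed by stacking copies of $I_7-\frac17\mathbf 1\mathbf 1^\top$. Then $\X^\top\X/n$ does not depend on $n$, and its kernel is spanned by $z=(0,1,\ldots,1)^\top$. Since $\|z_{J^c}\|_1\ge5>2\|z_J\|_1$ for $|J|\le2$, we have $\kappa(2,2)>0$.

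Let $e_1$ be the first basis vector. For $0<\epsilon\le1/14$ take $(\omega_1,\omega_2)=(1,\epsilon)$ and
\begin{equation*}
\theta_t=\big((1-14\epsilon t)e_1,\ e_1/10+tz\big),\qquad\Theta=\{\theta_t:0\le t\le1\},\qquad\theta^*=\theta_0.
\end{equation*}
The set $\Theta$ is convex, $D_\Theta\le8$, and $Z_i\theta_t=(1-14\epsilon t,1/10)\in[0,1]^2$. The extra inequality required in Theorem A.1 of LWL also holds: its left side is at most $2+e$ and its right side is at least $50e$. The $Y_i$ are i.i.d.\ with mean $e\ge1$ and dispersion $k=e^{1/10}$.

Fix the probability levels and take $\lambda=3M_q/n$, as in Corollary \ref{cor}. By \eqref{Mq}, $\sqrt n\lambda$ lies between two constant multiples of $1+\max_iY_i$. It therefore tends to infinity in probability and is $O_{\pr}(\log n)$. So, with probability tending to one, the sample mean satisfies $|\bar Y-e|\le\lambda/4$, and $t_0:=\lambda/(160\epsilon)\le1$. The derivative in $t$ of the objective \eqref{lasso} at $\theta_t$ is
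\begin{equation*}
14\epsilon\Big\{\frac{k}{k+\mu(t)}\big(\bar Y-\mu(t)\big)-\frac\lambda2\Big\},\qquad\mu(t)=e^{1-14\epsilon t}\ge e-40\epsilon t.
\end{equation*}
On the above event it is negative on $[0,t_0]$, so every minimizer satisfies
\begin{equation*}
\|\widehat\theta-\theta^*\|_2^2\ge7t_0^2=\frac{7\lambda^2}{(160\epsilon)^2}.
\end{equation*}
With $C_\gamma$ from Lemma \ref{kl}, the right side of \eqref{theirs} is $c\lambda^2$, where $c$ depends on neither $n$ nor $\epsilon$. Hence, for every sufficiently small fixed $\epsilon$, \eqref{theirs} fails with probability tending to one. Taking $\epsilon=n^{-1/4}$ also refutes the version with $M_q'$, which here is $O(M_q\log n)$. The example further shows that the factor $\omega_0^{-2}$ in \eqref{ours} has the right order.

\section{Conclusion and future study}

The oracle inequality for double penalized NBR follows from a comparison with linear processes, a moment bound for the divergence, and one inequality for the design. As in LWL, the linear predictors are assumed bounded and the constants grow with $D_\Theta$. The result concerns global minimizers of a non-convex objective. It would be useful to have an equally short argument for the stationary points that algorithms return.

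\appendix
\section{Proofs}

All the probabilistic work is in the first lemma. A contraction is a $1$-Lipschitz function from $\R$ to $\R$. Sums over $y<Y_i$ start at $y=0$.

\begin{lemma}\label{compare}
Fix a column index $l$. Let $T$ be the convex hull of $N$ points of $[-1,1]^n$, and let $\phi_{iy}$ be contractions with $\phi_{iy}(0)=0$. Then
\begin{equation*}
\pr\bigg(\sup_{w\in T}\bigg|\sum_{i=1}^nX_{il}\Cen{\sum_{y<Y_i}\phi_{iy}(w_i)}\bigg|\ge2R\bigg)\le2Ne^{-L}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $(Y_i')$ be an independent copy of $(Y_i)$. Put $g_i(x)=X_{il}\sum_{y<Y_i}\phi_{iy}(x)$, $\xi_i=X_{il}(Y_i-Y_i')$, and
\begin{equation*}
S=\sup_{w\in T}\sum_i\cen{g_i(w_i)},\qquad W=\sup_{w\in T}\sum_i\xi_iw_i.
\end{equation*}
Since the $\phi_{iy}$ may be replaced by their negatives, it suffices to show $\pr(S\ge2R)\le Ne^{-L}$.

\emph{(i) Comparison of $S$ with $W$.} Let $\Delta_i$ be $g_i$ minus the same function formed from $Y_i'$. It is $\pm X_{il}$ times a sum of $|Y_i-Y_i'|$ contractions, so it is $|\xi_i|$-Lipschitz. Exchanging $Y_i$ and $Y_i'$ changes the signs of $\Delta_i$ and $\xi_i$. For any nonempty bounded $U\subset\R^2$, with suprema over $(a,x),(a',x')\in U$,
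\begin{align*}
\E\sup\{a+\cen{g_i(x)}\}
&\le\E\sup\{a+\Delta_i(x)\}
=\tfrac12\E\sup\{a+a'+\Delta_i(x)-\Delta_i(x')\}\\
&\le\tfrac12\E\sup\{a+a'+|\xi_i(x-x')|\}\\
&=\tfrac12\E\sup\{a+a'+\xi_i(x-x')\}
=\E\sup\{a+\xi_ix\}.
\end{align*}
The first step is Jensen's inequality. The absolute value may be dropped because the two points can be exchanged.

For $u\in\R$, since $g_i(0)=0$, the variable $(S-u)_+$ is the supremum of $a+\sum_i\cen{g_i(w_i)}$ over $(a,w)\in(\{-u\}\times T)\cup\{(0,0)\}$. Replace $\cen{g_i(w_i)}$ by $\xi_iw_i$ for one $i$ at a time. At each step, condition on the other pairs $(Y_j,Y_j')$ and absorb their terms into $a$. By the last display the expectation does not decrease. Hence
\begin{equation}\label{hinge}
\E(S-u)_+\le\E(W-u)_+\qquad\text{for all }u\in\R.
\end{equation}

\emph{(ii) The tail bound.} The variable $\eta_i=(Y_i-Y_i')/b_i$ is symmetric, and $\E\cosh\eta_i=\E e^{\eta_i}\le\E e^{Y_i/b_i}=2$. For $|z|\le1$ the power series of $\cosh$ gives
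\begin{equation*}
\E e^{z\eta_i}=\E\cosh(z\eta_i)\le1+z^2(\E\cosh\eta_i-1)\le e^{z^2}.
\end{equation*}
Let $t=L/R$. For $w\in T$, the numbers $z_i=tb_iX_{il}w_i$ satisfy $|z_i|\le1$ and $\sum_iz_i^2\le L$ by \eqref{M0}. Thus $\E\exp(t\sum_i\xi_iw_i)\le e^L$. The supremum defining $W$ is attained at one of the $N$ points, so $\E e^{tW}\le Ne^L$. By \eqref{hinge} with $u=2R-1/t$, and since $(1+x)_+\le e^x$,
\begin{equation*}
\pr(S\ge2R)\le\E\{1+t(S-2R)\}_+\le\E\{1+t(W-2R)\}_+\le e^{-2L}\,\E e^{tW}\le Ne^{-L}.\qedhere
\end{equation*}
\end{proof}

\medskip\noindent\textbf{The proof of Proposition \ref{lip}.}
\begin{proof}
We may assume $\delta:=M_xD_\Theta>0$. From $\Gamma(k+y+1)=(k+y)\Gamma(k+y)$,
\begin{equation*}
\gamma(s,y+1)-\gamma(s,y)=\log(1+e^{s_2-s_1})-\log(y+e^{s_2}).
\end{equation*}
Sum over $y<Y_i$. Centering removes $\gamma(s,0)$ and leaves
\begin{equation}\label{split}
\sqrt n\,\gn\gamma(\theta)=G_1(\theta^{(2)}-\theta^{(1)})-G_2(\theta^{(2)}),\qquad
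G_j(v)=\sum_i\Cen{\sum_{y<Y_i}\log\big(c_{jy}+e^{X_i^\top v}\big)},
\end{equation}
where $c_{1y}=1$ and $c_{2y}=y$.

Fix $j$ and $l$, and let $v^*$ be the argument of $G_j$ at $\theta=\theta^*$. For $\theta\in\Theta$ the argument lies in the ball $B=\{v:\|v-v^*\|_1\le D_\Theta\}$. The function $\tau_y(u)=e^u/(c_{jy}+e^u)$ takes values in $[0,1]$ and is $\frac14$-Lipschitz, because $\tau_y'=\tau_y(1-\tau_y)$. By dominated convergence,
\begin{equation*}
\frac{\partial G_j}{\partial v_l}(v)=\sum_iX_{il}\Cen{\sum_{y<Y_i}\tau_y(X_i^\top v)}.
\end{equation*}
For $v\in B$, the vector $w=\X(v-v^*)/\delta$ lies in the convex hull $T\subseteq[-1,1]^n$ of the $2p$ columns of $\pm\X/M_x$. Moreover,
\begin{equation*}
\tau_y(X_i^\top v)=\tau_y(X_i^\top v^*)+\frac\delta4\phi_{iy}(w_i),\qquad
\phi_{iy}(u)=\frac4\delta\big\{\tau_y(X_i^\top v^*+\delta u)-\tau_y(X_i^\top v^*)\big\}.
\end{equation*}
Apply Lemma \ref{compare} to $T$ and these contractions. Apply it also to the single point $(1,\ldots,1)$ and the contractions $u\mapsto\tau_y(X_i^\top v^*)u$. Outside an event of probability at most $2(2p+1)e^{-L}\le6pe^{-L}$,
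\begin{equation*}
\sup_{v\in B}\Big|\frac{\partial G_j}{\partial v_l}(v)\Big|\le2R\Big(1+\frac\delta4\Big)=\frac{M_0}2.
\end{equation*}
There are $2p$ pairs $(j,l)$, and $12p^2e^{-L}=q$. So with probability at least $1-q$, each $G_j$ is $(M_0/2)$-Lipschitz for the $\ell_1$-norm on its ball. Each argument in \eqref{split} is within $\|\theta-\theta^*\|_1$ of its value at $\theta^*$, and \eqref{event} follows.
\end{proof}

\medskip\noindent\textbf{The lower bound for the divergence.}
The left side of \eqref{margin} is a Kullback--Leibler divergence, so the next lemma supplies $C_\gamma$.

\begin{lemma}\label{kl}
There is a constant $C_\gamma>0$, depending only on $\mathcal S$, such that
\begin{equation*}
\sum_yf(y\,|\,c)\log\frac{f(y\,|\,c)}{f(y\,|\,s)}\ge C_\gamma\|s-c\|_2^2\qquad\text{for all }s,c\in\mathcal S.
\end{equation*}
\end{lemma}

\begin{proof}
Write $f_s=f(\cdot\,|\,s)$. Since $\log u\ge2(1-u^{-1/2})$, the left side is at least $H^2=\sum_y(\sqrt{f_s}-\sqrt{f_c})^2$. Let $\alpha(s)=(\alpha_1,\alpha_2)=(\mu,\ \mu+\mu^2+\mu^2/k)$ be the first two moments of $f_s$. Its fourth moment is a polynomial in $\mu$ and $1/k$, so it is at most some $Q$ on $\mathcal S$. By Cauchy--Schwarz,
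\begin{equation*}
\|\alpha(s)-\alpha(c)\|_2^2\le H^2\sum_y(y^2+y^4)\big(\sqrt{f_s}+\sqrt{f_c}\big)^2\le8QH^2.
\end{equation*}
The inverse map, $s_1=\log\alpha_1$ and $s_2=\log\{\alpha_1^2/(\alpha_2-\alpha_1-\alpha_1^2)\}$, is smooth on the open set $\{\alpha_1>0,\ \alpha_2>\alpha_1+\alpha_1^2\}$. It is therefore $\Lambda$-Lipschitz on the compact subset $\alpha(\mathcal S)$ for some $\Lambda>0$. Take $C_\gamma=1/(8Q\Lambda^2)$.
\end{proof}

\medskip\noindent\textbf{The proof of Lemma \ref{cone}.}
\begin{proof}
If $d(v)\le0$, the RE condition gives $\|v_J\|_2\le x(v)$. Both claims then follow from
\begin{equation*}
-d(v)\le\frac{\|v_J\|_1}{\sqrt{p_1}}\le\|v_J\|_2,\qquad
\|v_{J^c}\|_2^2\le\|v_{J^c}\|_\infty\|v_{J^c}\|_1\le\frac{K\|v_J\|_1^2}{p_1}\le K\|v_J\|_2^2.
\end{equation*}
If $d(v)>0$, the first claim is trivial. Form $v'$ by increasing the modulus of each coordinate in $J$ by $d(v)/\sqrt{p_1}$. Then $J$ still indexes the largest coordinates, $d(v')=0$, and $\|v\|_2\le\|v'\|_2$. The vector $v'-v$ is supported on $J$ and has Euclidean norm $d(v)$, so $x(v')\le x(v)+\rho\,d(v)$. Apply the first case to $v'$.
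\end{proof}

\medskip\noindent\textbf{The proof of Theorem \ref{main}.}
\begin{proof}
Work on the event \eqref{event}. Put $h_j=\widehat\theta^{(j)}-\theta^{*(j)}$, $x_j=x(h_j)$ and $d_j=d(h_j)$. Let $A$ be the support of $\theta^{*(j)}$, and let $J$ index $p_1$ largest coordinates of $h_j$. Then
\begin{equation*}
\|\theta^{*(j)}\|_1-\|\widehat\theta^{(j)}\|_1\le\|h_{j,A}\|_1-\|h_{j,A^c}\|_1\le\|h_{j,J}\|_1-\|h_{j,J^c}\|_1.
\end{equation*}
Compare the objective \eqref{lasso} at $\widehat\theta$ and at $\theta^*$. By \eqref{margin}, \eqref{event} and $M_0/n\le\lambda_j(K-1)/(K+1)$,
\begin{equation*}
C_\gamma\kappa^2\sum_jx_j^2\le\sum_j\lambda_j\Big\{\frac{K-1}{K+1}\|h_j\|_1+\|\theta^{*(j)}\|_1-\|\widehat\theta^{(j)}\|_1\Big\}
\le-\frac{2K\sqrt{p_1}}{K+1}\sum_j\lambda_jd_j.
\end{equation*}
Let $r=2K\sqrt{p_1}\lambda/\{(K+1)C_\gamma\kappa^2\}$. Lemma \ref{cone} gives $-\omega_jd_j\le x_j-\omega_0(d_j)_+$, so
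\begin{equation*}
\sum_jx_j^2+r\omega_0\sum_j(d_j)_+\le r(x_1+x_2).
\end{equation*}
Since $(x_1+x_2)^2\le2\sum_jx_j^2$, this gives $\sum_jx_j^2\le2r^2$. Since $rx_j-x_j^2\le r^2/4$, it also gives $\sum_j(d_j)_+\le r/(2\omega_0)$. By Lemma \ref{cone} again,
\begin{equation*}
\|\widehat\theta-\theta^*\|_2^2\le2(K+1)\sum_j\big\{x_j^2+\rho^2(d_j)_+^2\big\}\le\frac{(K+1)r^2}{2}\Big[8+\frac{\rho^2}{\omega_0^2}\Big],
\end{equation*}
which is \eqref{ours}.
\end{proof}

\medskip\noindent\textbf{The proof of Corollary \ref{cor}.}
Only a comparison of constants remains. We first write out the constant of LWL (their Corollary 3.1 and Lemma A.1). Let $\delta=M_xD_\Theta$, $M_y=\max_iY_i$, $a_i=b_i+\mu_i/\log2$, $N_r=\max_l(\sum_i|X_{il}|^r)^{1/r}$, and
\begin{align*}
F_1&=M_y(1+e^{-m})+e^M+\tfrac12e^{2M-m},\\
F_2&=2\Big\{e^M\Big|1+\log(M_y+e^M)-\frac1{2(M_y+e^M)}\Big|\vee|1-me^m|\Big\}\\
&\qquad+e^{2M-m}+\frac{2e^{2M}}{e^m+e^M}+\frac32e^M,\\
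F_3&=2(F_1+M_y)\vee F_2\delta,\qquad\bar w=\frac{1+e+e^{M-m}}{1+e^{m-M}}\ge1.
\end{align*}
Then
\begin{equation}\label{Mq}
\begin{aligned}
M_q={}&\max\Big\{6\sqrt{2\bar w\log(2p/q_1)}\,\|a\|_4N_4,\ 12\bar wM_x\|a\|_\infty\log(2p/q_1)\Big\}\\
&+\sqrt2\Big\{F_1\sqrt{\log(2p/q_2)}+32F_2\delta\sqrt{\log p}+F_3\sqrt{\log(p/q_3)}\Big\}N_2\\
&+8F_3M_x\log(p/q_3).
\end{aligned}
\end{equation}
LWL take $q_1+q_2+q_3=q$; we use only $0<q_1,q_2,q_3\le q$.

\begin{proof}
Since $p\ge2$, we have $L\le3\log(2p/q)$ and $L\le5\log p+\log(p/q)\le6\log(p/q)$. By Cauchy--Schwarz,
\begin{equation*}
4R\le\max\Big\{4\sqrt{3\log(2p/q)}\,\|b\|_4N_4,\ 12M_x\|b\|_\infty\log(2p/q)\Big\},
\end{equation*}
which is at most the first line of \eqref{Mq}.

For $u>0$, both $1/\log(1+u)$ and $1/(1-e^{-u})$ are at most $1+1/u$. Since $M\ge m\vee0$, formula \eqref{b} therefore gives
\begin{equation*}
b_i\le1+\frac{\mu_i}{k_i}+\frac{\mu_i}{\log2}\le e^{2M-m}+\frac52e^M\le F_2.
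\end{equation*}
Hence
\begin{equation*}
\delta R\le F_2\delta\big\{\sqrt{5\log p}+\sqrt{\log(p/q)}\big\}N_2+6F_2\delta M_x\log(p/q).
\end{equation*}
As $F_2\delta\le F_3$, this is at most the sum of the last two lines of \eqref{Mq}. Thus $M_0=4R+\delta R\le M_q$ for every sample.

If $\omega_0\ge M_0/M_q$, both $\lambda_j$ are admissible in Theorem \ref{main}. They may be random, because that theorem holds simultaneously for all admissible values. After substituting $\lambda$, the bound \eqref{ours} becomes \eqref{theirs} with the square bracket replaced by $(K+1)\{2+\rho^2/(4\omega_0^2)\}$. For $\omega_0^2\ge1/(16p_1K)$,
\begin{equation*}
(K+1)\Big\{2+\frac{\rho^2}{4\omega_0^2}\Big\}\le4K^2+8p_1K^2\rho^2\le2+K^2+2(1+2p_1K^2)(1+2\rho^2).
\end{equation*}
The last expression is the square bracket in \eqref{theirs}.
\end{proof}

Finally, the constant $M_q'$ of LWL (their Corollary 3.2) is obtained from \eqref{Mq} by replacing $F_3\sqrt{\log(p/q_3)}$ with a term that is at least $4(F_1\vee F_2\delta)\sqrt{\log(p/q_3)}$. Since $M_y\le F_1$, we have $F_3\le4(F_1\vee F_2\delta)$. So $M_q\le M_q'$ when $M_q'$ is formed with the same or smaller $q_1,q_2,q_3$.

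\end{document}
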